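# On the Possible Meanings of Cycles in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network describes a joint distribution by local tables on an acyclic graph. When the graph has cycles, the tables admit many readings. Baier, Dubslaff, Hermanns, and Käfer obtained generic ones by unfolding the network along a cutset, with results that depend on the cutset. In this paper, we determine which semantics are possible, starting from two invariance properties of acyclic networks. First, exactly one semantics reads the distribution of every cutset off its cutset Markov chain and respects the tables of childless nodes: the normalized product of the tables. This characterization is stable, and a semantics that respects priors as well must depend on the cutset to the largest possible degree. Second, the semantics that commute with the lumping of values and satisfy a continuity condition are exactly the mixtures of limits of acyclic unfoldings with percolation threshold one. The mixture is unique. The two principles are incompatible, and the second yields an axiomatic characterization of the cutset Markov chain semantics.

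## 1 Introduction

A *Bayesian network* (BN) attaches a conditional probability table (CPT) to each node of a directed acyclic graph, and the chain rule turns these tables into a joint distribution. Tables that describe feedback, or that come from separate sources, may form cycles. The chain rule then fails.

Consider Boolean variables $X$ for stress and $Y$ for poor sleep, each a parent of the other. Suppose the table of $Y$ makes it agree with $X$ with probability $0.9$, and the table of $X$ makes it agree with $Y$ with probability $0.6$. No joint distribution matches both. Baier et al. [1] resolve such conflicts by choosing a *cutset*, a set of nodes meeting every cycle, and unfolding the network along it. The limit is computed from the stationary distribution of a *cutset Markov chain*. Here the cutsets $\{X\}$, $\{Y\}$, and $\{X,Y\}$ give the event $X=Y$ the probabilities $0.9$, $0.6$, and $0.5$. Multiplying the tables and normalizing, as in [6,16], gives $27/29$.

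These proposals, and others based on sampling [7,14], each construct a semantics. They leave open whether a better one exists. Could some other way of evaluating the cutset Markov chain make all cutsets agree? Is unfolding one device among many, or is there a reason for it?

In this paper, we answer both questions by classifying semantics. First, we show that the normalized product is the only way to make all cutsets agree while respecting the tables of childless nodes (Theorem 1). This holds already for Boolean variables and needs no continuity. Second, we consider semantics that are unaffected by merging values the tables do not distinguish. On weakly coupled networks, each of them is the limit of a uniquely distributed random unfolding. Under a continuity condition, this extends to all networks with positive tables, and we determine exactly which unfoldings occur (Theorem 2). No semantics obeys both principles.

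### 1.1 Notation

Graphs are finite, non-empty, and directed, and may have self-loops. The parents of $X$ form the set $\mathit{Pre}(X)$. A node is *initial* if it has no parents and a *leaf* if it has no children. We write $\mu|_C$ for a marginal, $\varphi_*\mu$ for the image of $\mu$ under a map, and $\|\mu-\nu\|=\max_E|\mu(E)-\nu(E)|$.

## 2 Networks and Cutset Markov Chains

We follow [1], except that we allow arbitrary finite domains and give each initial node its own one-row table.

**Definition 1 (Network).** A *network* $\mathcal B$ consists of a graph with nodes $V$, a finite non-empty domain $A_X$ for each $X\in V$, and distributions $P_X(\cdot\mid b)$ on $A_X$ for $b\in A_{\mathit{Pre}(X)}$. Here $A_C=\prod_{X\in C}A_X$. The network is *smooth* if all table entries are positive.

Convergence of networks means entrywise convergence with fixed graph and domains. A distribution $\mu$ on $A_V$ is *CPT-consistent* at $X$ if, for all $a$ and $b$,
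$$\mu(x_X=a,\ x_{\mathit{Pre}(X)}=b)=\mu(x_{\mathit{Pre}(X)}=b)\,P_X(a\mid b).$$
It is *weakly CPT-consistent* at $X$ if these equations hold after summing over $b$.

The cutset Markov chain of a cutset $C$ starts from values for $C$, samples the other nodes in topological order, and then samples new values for $C$:
$$\mathit{CMC}(\mathcal B,C)(c,c')=\sum_{x:\,x_C=c}\ \prod_{X\notin C}P_X(x_X\mid x_{\mathit{Pre}(X)})\prod_{X\in C}P_X(c'_X\mid x_{\mathit{Pre}(X)}).\tag{1}$$
For smooth $\mathcal B$ it has a unique stationary distribution $\gamma$. The *Markov chain semantics* and the *normalized product* are
$$\mathit{MC}_C(\mathcal B)(x)=\gamma(x_C)\prod_{X\notin C}P_X(x_X\mid x_{\mathit{Pre}(X)}),\qquad \Pi(\mathcal B)(x)\propto\prod_{X\in V}P_X(x_X\mid x_{\mathit{Pre}(X)}).$$
In general, a *semantics* on a class of smooth networks is any map $S$ that assigns one joint distribution $S(\mathcal B)$ to each member.

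## 3 Cutset-Independent Semantics

In this section, $S$ is defined either on all smooth networks or on all smooth Boolean networks.

The cutset Markov chain records how the nodes in $C$ affect each other once the remaining, acyclic part is summed out. Under $\mathit{MC}_C$, the distribution of the chosen cutset depends only on this chain. We ask for the same property for all cutsets at once, without prescribing how a chain is evaluated.

**Definition 2 (Cutset dependence).** Let $\mathit{dep}(S)$ be the supremum of $\|S(\mathcal B)|_C-S(\mathcal B')|_C\|$ over all $\mathcal B,\mathcal B'$ with a common cutset $C$ such that $\mathit{CMC}(\mathcal B,C)=\mathit{CMC}(\mathcal B',C)$. We call $S$ *cutset independent* if $\mathit{dep}(S)=0$.

### 3.1 Intuition

Encrypt the state of a network with a one-time pad and decrypt it again before the tables read it. Seen from the original nodes, nothing has changed. But the ciphertext is a cutset too. Seen from there, the decrypted state is uniformly random, and the ciphertext moves by the difference between that state and its successor.

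Now add a leaf that observes the original nodes if they match the decrypted state, and tosses a coin otherwise. From the first cutset, it is an ordinary observer. From the second, it looks like an isolated coin, provided the bias is the one predicted by $\Pi$. Cutset independence makes the two views agree. The next lemma shows that this works exactly, even when all tables must be positive.

### 3.2 Uniqueness

**Lemma 1 (Two views).** *Let $\mathcal B$ be smooth, let $g\colon A_V\to(0,1)$, and let $p$ be the expectation of $g$ under $\Pi(\mathcal B)$. Let $\mathcal B^+$ extend $\mathcal B$ by a Boolean leaf $O$ that is true with probability $g(x)$. There are smooth networks $\mathcal B^*,\mathcal B^\circ$, Boolean if $\mathcal B$ is, and a set of nodes $D$ such that:*

1. *$V\cup\{O\}$ is a cutset of $\mathcal B^+$ and $\mathcal B^*$, with the same chain in both;*
2. *$D\cup\{O\}$ is a cutset of $\mathcal B^*$ and $\mathcal B^\circ$, with the same chain in both;*
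3. *in $\mathcal B^\circ$, the node $O$ is isolated and true with probability $p$.*

**Theorem 1.** *The normalized product is the only cutset-independent semantics that is weakly CPT-consistent at leaves. More generally, if $S$ is weakly CPT-consistent at leaves, then for all $\mathcal B$,*
$$\|S(\mathcal B)-\Pi(\mathcal B)\|\le 3\,\mathit{dep}(S).$$

Agreement with the chain rule on acyclic networks is thus a consequence of the assumptions. On cyclic networks, however, $\Pi$ can overturn a prior.

*Example 1.* Let an initial node $Z$ be true with probability $1-\delta$. Let $Y$ copy $X$, and let $X$ negate $Y$ if $Z$ is true and copy $Y$ otherwise. Both tables err with probability $e=\delta^2$. Their product sums to $4e(1-e)$ if $Z$ is true, and to $2(e^2+(1-e)^2)\ge1$ otherwise. So $\Pi$ makes $Z$ true with probability at most $4\delta$.

**Corollary 1.** *Every semantics that is weakly CPT-consistent at leaves and at initial nodes has $\mathit{dep}(S)=1$.*

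## 4 Lumping-Invariant Semantics

We now fix a graph $\mathcal G$ whose nodes have at most $\Delta\ge1$ parents. Semantics are defined on all smooth networks with this graph, over all finite domains.

**Definition 3 (Lumping).** A *lumping* $\varphi\colon\mathcal B\to\mathcal B'$ is a family of maps $\varphi_X\colon A_X\to A'_X$ with
$$P_X(\varphi_X^{-1}(a')\mid b)=P'_X(a'\mid\varphi(b))\quad\text{for all }X,a',b.$$
A semantics is *lumping invariant* if $S(\mathcal B')=\varphi_*S(\mathcal B)$ for every lumping between smooth networks.

This is the network form of lumpability [9] and probabilistic bisimulation [11]. For instance, splitting "poor sleep" into two kinds should not alter any earlier answer if the tables for the merged values stay the same.

### 4.1 Intuition

Definition 3 mentions neither time nor unfolding. To find an unfolding, we apply the semantics to networks that record their own history: each node draws a random name and stores the names held by its parents. Equal names reveal which ancestors the semantics treats as the same event. Invariance forces these identifications to form an acyclic graph. We then couple an arbitrary network to such a record of its random choices.

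### 4.2 Formal Definition

A *walk* is a sequence $w=X_0\dots X_m$ with $X_{i+1}\in\mathit{Pre}(X_i)$. It has length $|w|=m$ and *type* $\tau(w)=X_m$. Let $W$ be the set of all walks and $W_k$ the set of those of length less than $k$.

**Definition 4 (Unfolding).** An *unfolding* $U$ is an equivalence relation $\sim$ on $W$ such that:

- (U1) equivalent walks have the same type;
- (U2) $w\sim w'$ implies $wY\sim w'Y$ for all $Y\in\mathit{Pre}(\tau(w))$;
- (U3) no walk is equivalent to a proper extension of itself.

The classes form an acyclic graph in which $[w]$ has the parents $[wY]$. Its *roots* are the classes $[X]$ for $X\in V$. Unfoldings form a closed subset of $\{0,1\}^{W\times W}$, and measures on them are Borel measures.

*Example 2.* Equality of walks is the *tree unfolding*. For a cutset $C$, let the *level* of $X_0\dots X_m$ be the number of $i<m$ with $X_i\in C$. Identifying walks of equal type and level gives the unfolding $U_C$ along $C$, corresponding to that of [1].

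Mark each class independently with probability $\varepsilon$. Let $\theta_{U,n}(\varepsilon)$ be the probability that some walk of length $n$ has no marked proper prefix. By König's lemma, it decreases to the probability $\theta_U(\varepsilon)$ that some infinite walk avoids all marks.

**Definition 5 (Thin unfoldings).** An unfolding is *thin* if $\theta_U(\varepsilon)=0$ for all $\varepsilon>0$, that is, if its directed site percolation threshold is one.

The *leak* of a network is $\min_X\sum_a\min_bP_X(a\mid b)$. It is positive for smooth networks. A network is *weakly coupled* if its leak exceeds $1-1/\Delta$. Since the prefixes of a walk lie in distinct classes,
$$\theta_{U,n}(\varepsilon)\le|V|\,\Delta^n(1-\varepsilon)^n.\tag{2}$$

The *truncation* of $U$ at depth $n$ consists of the classes of walks of length at most $n$. Classes meeting $W_n$ keep their parents and receive the table of their type. The others form the boundary and receive an arbitrary joint distribution. The chain rule then gives a distribution on the roots.

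**Lemma 2 (Limits).** *If $\mathcal B$ has leak at least $\varepsilon>0$ and $\theta_U(\varepsilon)=0$, the root distributions converge to a limit $\mathit{Lim}_U(\mathcal B)$ that does not depend on the boundary distributions. The error at depth $n$ is at most $\theta_{U,n}(\varepsilon)$. Moreover, $U_C$ is thin, and $\mathit{Lim}_{U_C}=\mathit{MC}_C$ on smooth networks.*

### 4.3 Classification

A semantics is *robust* if $S(\mathcal B_n)$ converges whenever smooth networks $\mathcal B_n$ converge to a network with positive leak. It is *rational* if, for each choice of domains, its probabilities are quotients of polynomials in the table entries, with denominators that do not vanish at smooth networks.

**Theorem 2.** *Let $S$ be lumping invariant.*

*(a) There is a unique probability measure $\rho$ on unfoldings such that every smooth, weakly coupled $\mathcal B$ satisfies*
$$S(\mathcal B)=\int\mathit{Lim}_U(\mathcal B)\,d\rho(U).\tag{3}$$

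*(b) $S$ is robust if and only if $\rho$-almost every unfolding is thin. In that case, (3) holds for all smooth $\mathcal B$.*

*(c) If $S$ is rational, then it is robust.*

*Conversely, for every probability measure on thin unfoldings, (3) defines a robust, lumping-invariant semantics.*

## 5 Consequences

### 5.1 Properties

We can say exactly when robustness is automatic.

**Proposition 1.** *Every probability measure on unfoldings arises in Theorem 2(a). All lumping-invariant semantics on $\mathcal G$ are robust if and only if no node lies on two distinct simple cycles.*

*Example 3.* A single node with a self-loop has one unfolding. Hence the stationary distribution is the only assignment of distributions to positive Markov chains that commutes with lumping.

For the two-node cycle, the walks form two rays. They either never merge, or first merge $i$ steps from $X$ and $j$ steps from $Y$, where $i+j$ is odd. The lumping-invariant semantics are exactly the mixtures of these cases. The three cutsets give $(0,1)$, $(1,0)$, and the unmerged rays.

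Lumping invariance has a cost even when only one edge has any effect. For an edge $e=(Y\to X)$ with $X\ne Y$ and $0<\alpha<1/\Delta$, let $\mathcal B_e$ be the following Boolean network. The node $X$ copies $Y$ with probability $\alpha$ and is uniform otherwise. All other tables are uniform. Both $\Pi$ and the chain rule, after deleting the idle edges, give $X=Y$ the probability $(1+\alpha)/2$.

**Corollary 2.** *For lumping-invariant $S$, every simple cycle of length $\ell\ge2$ contains an edge $e=(Y\to X)$ with*
$$S(\mathcal B_e)(X=Y)\le\tfrac12\bigl(1+(1-1/\ell)\,\alpha\bigr).$$
*Hence no semantics on all smooth networks is lumping invariant, cutset independent, and weakly CPT-consistent at leaves.*

### 5.2 Relation to Markov Chain Semantics

By [1, Lemma 6], $\mathit{MC}_C$ is CPT-consistent outside $C$ and weakly CPT-consistent on $C$. It also satisfies the joint form of the latter condition:
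$$\mu(x_C=c)=\sum_x\mu(x)\prod_{X\in C}P_X(c_X\mid x_{\mathit{Pre}(X)}).\tag{4}$$
For $|C|=1$, this is just weak CPT-consistency. Under lumping invariance the converse holds, with no assumption of continuity or conditional independence.

**Theorem 3.** *Let $\mathcal G$ have no initial nodes and let $C$ be a cutset. Then $\mathit{MC}_C$ is the only lumping-invariant semantics that is CPT-consistent outside $C$ and satisfies (4).*

## 6 Related Work

Cutset Markov chains, smoothness, and the two notions of CPT-consistency come from [1]. Stationary distributions of samplers serve as semantics for *dependency networks* [7] and for cyclic causal models [14]. Sampling in a fixed order or at uniformly random nodes is rational and lumping invariant, so Theorem 2 covers these constructions.

The normalized product arises from *post-selection* in the work of Vilasini and Colbeck [16] and of Ferradini, Gitton, and Vilasini [6]. The latter prove that their rule does not depend on which vertices are split, which corresponds to the existence half of Theorem 1. The pad in Lemma 1 is the classical form of teleportation, an idea they also use. To our knowledge, uniqueness and stability are new. Stationarity and post-selection likewise compete as models of closed timelike curves [5,12]. For *structural causal models*, Bongers et al. [3] obtain closure under marginalization by imposing solvability conditions. We instead require a value on every smooth network.

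*Abstraction and lumping* of acyclic BNs are studied in [8,13], which ask when a given model can be coarsened. Characterizing a construction by such invariance is in the spirit of Chentsov [4]. Our unfoldings are acyclic graph fibrations [2]. The proof of Theorem 2 borrows random partitions from Kingman [10], random maps from Propp and Wilson [15], and the use of percolation to control boundary effects from van den Berg and Maes [17].

## 7 Conclusion

Two invariances that coexist in acyclic BNs separate in the presence of cycles. Independence of the cutset forces the normalized product, which may override priors. Invariance under lumping, together with robustness, forces a random thin unfolding. The cutset dependence seen in [1] therefore cannot be removed without giving up weak CPT-consistency. One case remains open: Theorem 2 determines non-robust semantics only on weakly coupled networks.

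## A Appendix

### A.1 Cutset Independence

**Proof of Lemma 1.** Regard each domain as a cyclic group and put $A=A_V$. Let $L=\mathit{CMC}(\mathcal B,V)$. Since $L(v,v)$ is the product of the tables at $v$,
$$\sum_v(g(v)-p)\,L(v,v)=0.\tag{5}$$
Let $M$ be the transition matrix on $A$ that resamples each coordinate uniformly with probability $\delta$, independently. It is invariant under translations, so $a=M^2(v,v)$ does not depend on $v$. Put
$$\tilde L=M^{-2}LM^{-1},\qquad t(v,h)=p+(g(v)-p)\,\frac{(LM^{-1})(v,h)}{a\,\tilde L(v,h)}.$$
The rows of $\tilde L$ sum to one. As $\delta\to0$, we have $\tilde L\to L$ and $t(v,h)\to g(v)$. Fix $\delta>0$ so small that $\tilde L$ is positive and $0<t<1$. By construction,
$$a\sum_h\tilde L(v,h)\,(t(v,h)-p)\,M(h,v')=(g(v)-p)\,L(v,v').\tag{6}$$

The network $\mathcal B^*$ has the nodes $V$, four copies $R,D,F,H$ of $V$, and the leaf $O$. Lower-case letters denote their values. Its tables are as follows:

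- $R$ is initial and uniform;
- $D$ is drawn from $M(v+r,\cdot)$, and $F$ from $M(d-r,\cdot)$;
- $H$ is drawn from $\tilde L(f,\cdot)$, and $V$ from $M(h,\cdot)$;
- $O$ is true with probability $t(v,h)$ if $f=v$, and with probability $p$ otherwise.

As $M$ acts coordinatewise, the nodes within each of $D,F,V$ have separate tables and no edges among them. We factor $\tilde L$ into tables for $H$ by the chain rule. The network is smooth, and every cycle meets both $V$ and $D$. Obtain $\mathcal B^\circ$ by deleting the edges into $O$ and making $O$ true with probability $p$.

Cut $\mathcal B^*$ at $V\cup\{O\}$ and start from $v$. Then $F$ has distribution $M^2(v,\cdot)$, so the next state $v'$ has distribution $(M^2\tilde LM)(v,\cdot)=L(v,\cdot)$. Only $f=v$ contributes to $\Pr(v',O\text{ true})-p\Pr(v')$, which is therefore the left side of (6). Hence $\Pr(v',O\text{ true})=g(v)L(v,v')$, as in $\mathcal B^+$.

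Now cut at $D\cup\{O\}$ and start from $d$. Again only $f=v$ contributes, so $\Pr(d',O\text{ true})-p\Pr(d')$ equals
$$\frac1{|A|}\sum_{r,v,h}M(d-r,v)\,\tilde L(v,h)\,M(h,v)\,(t(v,h)-p)\,M(v+r,d').$$
We have $\sum_rM(d-r,v)M(v+r,d')=M^2(d,d')$. By (6) with $v'=v$, the expression is a multiple of the sum in (5), and so vanishes. Thus $O$ is independent of $d'$ and true with probability $p$, as in $\mathcal B^\circ$. ∎

**Proof of Theorem 1.** Setting $c'=c$ in (1) shows that $\Pi(\mathcal B)|_C$ is the normalized diagonal of $\mathit{CMC}(\mathcal B,C)$. So $\Pi$ is cutset independent. It is CPT-consistent at leaves, because the value of a leaf occurs only in its own factor.

Let $S$ be weakly CPT-consistent at leaves, put $\varepsilon=\mathit{dep}(S)$, and apply Lemma 1. The networks $\mathcal B$ and $\mathcal B^+$ have the same chain on $V$. Hence the expectation of $g$ under $S(\mathcal B)$ is within $\varepsilon$ of that under $S(\mathcal B^+)$, which equals $S(\mathcal B^+)(O\text{ true})$. By Lemma 1, this is within $2\varepsilon$ of $S(\mathcal B^\circ)(O\text{ true})=p$. Letting $g$ tend to the indicator of any event gives the bound. ∎

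**Proof of Corollary 1.** Apply Lemma 1 to Example 1, with $g=1-\delta$ if $Z$ is true and $g=\delta$ otherwise. Then $p\le5\delta$. Take the disjoint union of $m$ copies of $\mathcal B^*$. Under $S$, some outcome $s$ of the leaves $O_1,\dots,O_m$ has probability at most $2^{-m}$.

Replace copy $i$ by $\mathcal B^+$ if $s_i$ is true, and by $\mathcal B^\circ$ otherwise. The union of the corresponding cutsets contains all $O_i$ and has the same chain in both networks. In the new network, weak consistency gives $\Pr(O_i\ne s_i)\le5\delta$ for each $i$. Thus $\mathit{dep}(S)\ge1-5m\delta-2^{-m}$. Let $\delta\to0$ and then $m\to\infty$. ∎

### A.2 Limits of Unfoldings

A *seed system* for $\mathcal B$ consists of distributions $\lambda_X$ on finite sets and functions $f_X$ such that $f_X(\ell,b)$ has distribution $P_X(\cdot\mid b)$ when $\ell$ is drawn from $\lambda_X$. Given seeds $z(w)$ for $w\in W_k$, define the set of possible outcomes by $\mathit{Out}_k(w)=A_{\tau(w)}$ if $|w|=k$, and for shorter walks by
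$$\mathit{Out}_k(w)=\Bigl\{f_{\tau(w)}(z(w),b): b\in\textstyle\prod_{Y\in\mathit{Pre}(\tau(w))}\mathit{Out}_k(wY)\Bigr\}.$$
These sets are non-empty and decrease with $k$.

**Proof of Lemma 2.** Write $P_X(\cdot\mid b)=\varepsilon\nu_X+(1-\varepsilon)Q_X(\cdot\mid b)$, with $\nu_X$ proportional to $\min_bP_X(\cdot\mid b)$. With probability $\varepsilon$, let the seed be a marked constant map with value drawn from $\nu_X$. Otherwise, let it be a map whose value at each $b$ is drawn from $Q_X(\cdot\mid b)$. Give independent seeds to the classes of $U$.

If $|w|<n$ and $\mathit{Out}_n(w)$ has several elements, then $w$ is unmarked and some $\mathit{Out}_n(wY)$ has several elements. Hence all $\mathit{Out}_n(X)$, $X\in V$, are singletons with probability at least $1-\theta_{U,n}(\varepsilon)$. Define $\mathit{Lim}_U(\mathcal B)$ as the joint distribution of their eventual elements. If the truncation is sampled with these seeds, the value of $[w]$ lies in $\mathit{Out}_n(w)$, by downward induction on $|w|$. This proves convergence and the error bound.

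Every infinite walk meets all levels of $U_C$. Each level has at most $|V|$ classes, so almost surely some level is fully marked. Thus $U_C$ is thin. Start the cutset chain in its stationary distribution at level $n$ and run it with the seeds. The root values have distribution $\mathit{MC}_C(\mathcal B)$ and lie in the sets $\mathit{Out}_n(X)$. Let $n\to\infty$. ∎

We record a consequence. If $\int\theta_U(\varepsilon)\,d\rho=0$, then on networks with leak above $\varepsilon$, the right side of (3) is a uniform limit of polynomials in the table entries. It is therefore continuous there.

### A.3 From Invariance to Unfoldings

Let $S$ be lumping invariant. For any network, define the *$j$-reachable* values by $R^0_X=A_X$ and
$$R_X^{j+1}=\{a: P_X(a\mid b)>0\text{ for some }b\in R^j_{\mathit{Pre}(X)}\}.$$
These sets are non-empty and decrease with $j$.

**Lemma 3.** *If smooth networks $\mathcal B_n$ converge to $\mathcal B$, then for every $k$, the probability under $S(\mathcal B_n)$ that all values are $k$-reachable in $\mathcal B$ tends to one.*

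*Proof.* Fix $m$, and put $c_0=0$ and $c_{j+1}=\Delta c_j+1$. Let $\Omega_X\subseteq A_X^m$ consist of the tuples having at most $c_j$ coordinates outside $R^j_X$ for each $j\le k$. This set is non-empty and symmetric, so its uniform distribution has the same marginal $\nu_X$ in every coordinate.

Call $a$ an *error* for $b$ if $P_X(a\mid b)=0$. For large $n$, each row $P_{n,X}(\cdot\mid b)$ gives its errors total probability at most $1/(2m)$. Choose $0<\delta\le1/2$ below all entries of $\mathcal B_n$. Then $Q_X=(P_{n,X}-\delta\nu_X)/(1-\delta)$ is a table with error probability at most $1/m$.

Define a network with domains $\Omega_X$. Given parent tuples with coordinates $b_1,\dots,b_m$, output a uniform element of $\Omega_X$ with probability $\delta$. Otherwise, draw each $a_i$ from $Q_X(\cdot\mid b_i)$, coupled so that at most one error occurs. This is possible because the error probabilities sum to at most one. If $a_i\notin R_X^{j+1}$, then $a_i$ is an error or $b_i\notin R^j_{\mathit{Pre}(X)}$. That happens for at most $1+\Delta c_j$ indices, so the tuple lies in $\Omega_X$.

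This network is smooth, and each of its $m$ coordinate projections is a lumping to $\mathcal B_n$. Averaging over them gives $S(\mathcal B_n)(x_X\notin R^k_X)\le c_k/m$. Since $m$ was arbitrary, the claim follows. ∎

A *coupling* of two networks is a network on the product domains whose two projections are lumpings.

**Lemma 4.** *Let $\mathcal K$ be a coupling of $\mathcal B$ and $\mathcal B'$, and let $\mathcal B_n\to\mathcal B$ and $\mathcal B'_n\to\mathcal B'$ be smooth. There are couplings of $S(\mathcal B_n)$ and $S(\mathcal B'_n)$ under which, for each $k$, all pairs are $k$-reachable in $\mathcal K$ with probability tending to one.*

*Proof.* A row $\pi$ of $\mathcal K$ couples rows $p,q$, which are limits of positive rows $p_n,q_n$. Choose $t_n\in(0,1)$ tending to one with $p_n-t_np$ and $q_n-t_nq$ positive. Then
$$t_n\pi+\frac{(p_n-t_np)\otimes(q_n-t_nq)}{1-t_n}$$
is a positive coupling of $p_n,q_n$ and tends to $\pi$. These rows form smooth couplings $\mathcal K_n\to\mathcal K$. Take $S(\mathcal K_n)$ and apply invariance and Lemma 3. ∎

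Given distributions $\lambda_X$ on finite label sets, define the *register* $\mathcal T_k(\lambda)$ as the following network. A value of $X$ labels each walk $w\in W_k$ starting at $X$ with a label of type $\tau(w)$. The table draws the *top label* $z(X)$ from $\lambda_X$. It inherits $z(Xw)$ from the label of $w$ held by the parent at which $w$ starts. A joint value is thus a labeling of $W_k$. We write $\mathcal T_k(N)$ when all labels are uniform on $\mathbb Z_N$.

**Lemma 5.** *For each register $\mathcal T$, the limit $\hat S(\mathcal T)$ of $S$ along smooth networks tending to $\mathcal T$ exists. There is a probability measure $\rho$ on unfoldings such that every $\hat S(\mathcal T_k(\lambda))$ is obtained by drawing $U$ from $\rho$ and labeling its classes independently according to $\lambda$.*

*Proof. Extension to registers.* Let $\varphi\colon\mathcal H\to\mathcal T$ be a lumping between registers, where $\mathcal T$ has depth $k$. Couple them as follows. Draw $h$ from the table of $\mathcal H$. Let $z$ take the top label of $\varphi(h)$ and inherit its other labels from the parents' second components. By induction, every $j$-reachable pair has $z$ and $\varphi(h)$ agreeing on walks shorter than $j$, for $j\le k$. Lemma 4 gives
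$$\|\varphi_*S(\mathcal H_n)-S(\mathcal T_n)\|\to0$$
for all smooth approximating sequences. Taking $\varphi$ to be the identity and using compactness shows that $\hat S$ exists. It follows that $\hat S$ commutes with lumpings between registers. It is continuous in $\lambda$, since each $\hat S(\mathcal T)$ is approximated by $S$ on smooth networks arbitrarily near $\mathcal T$.

*The equivalence relation.* The *pattern* of a labeling relates two walks if they have the same type and label. Let $\rho_{k,N}$ be its distribution under $\hat S(\mathcal T_k(N))$. Permuting the labels separately for each type is a lumping. So, given its pattern, the labeling is uniform. It is therefore within $|W_k|^2/N$ of an independent uniform labeling of the classes.

Forgetting the deepest labels is also a lumping, so the $\rho_{k,N}$ are consistent in $k$. Choose a subsequence of $N$ along which they converge for all $k$. The limits define a measure $\rho$ on equivalence relations satisfying (U1).

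Given $\lambda$, choose maps from $\mathbb Z_N$ to the label sets that send the uniform distribution to distributions $\lambda^N\to\lambda$. They induce lumpings $\mathcal T_k(N)\to\mathcal T_k(\lambda^N)$. Passing to the limit along the subsequence gives the stated description of $\hat S(\mathcal T_k(\lambda))$.

*Conditions (U2) and (U3).* Fix an integer $s$ and a walk $c$ of length $m\ge1$ starting at $X$. For $w$ of type $X$, let $w\cdot c$ be its continuation along $c$ and put
$$z'(w)=z(w)+s\,z(w\cdot c)\pmod N.$$
For other types, put $z'(w)=z(w)$. This defines a lumping $\mathcal T_{k+m}(N)\to\mathcal T_k(N)$. Indeed, it commutes with inheritance and shifts the fresh top label by an amount fixed by the parents.

Let $c$ be closed, $s=-1$, and $k>|w|$. If $w\sim w\cdot c$, then $z'(w)=0$. But $z'(w)$ is uniform, so $\rho(w\sim w\cdot c)\le1/N$ for all $N$. There are countably many pairs $w,c$, so (U3) holds almost surely.

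Next let $c=XY$, $s=2$, and $N>3$ be prime. Let $w,w'\in W_k$ have type $X$. Given the relation, $z'(w)=z'(w')$ has probability one if the formal sums $[w]+2[wY]$ and $[w']+2[w'Y]$ agree, and probability $1/N$ otherwise. By parity, they agree exactly when $w\sim w'$ and $wY\sim w'Y$. Invariance and $N\to\infty$ now give
$$\rho(w\sim w')=\rho(w\sim w'\text{ and }wY\sim w'Y).$$
So (U2) holds almost surely. ∎

**Lemma 6.** *Let $\mathcal B$ be smooth with a seed system, and let $k\ge1$. Draw $U$ from $\rho$ and give its classes independent seeds. These can be coupled with a sample $x$ of $S(\mathcal B)$ so that $x_X\in\mathit{Out}_k(X)$ for all $X$.*

*Proof.* Couple $\mathcal B$ with $\mathcal T_k(\lambda)$ by drawing one seed, applying $f_X$ to it in the first component, and using it as the top label in the second. By induction, a $j$-reachable pair $(a,z)$ at $X$ satisfies $a\in\mathit{Out}_j(X)$, for $j\le k$. Apply Lemma 4 with $\mathcal B_n=\mathcal B$ and take a limit point of the couplings. By Lemma 5, $z$ is distributed as the seeds on $W_k$. Finally, draw $U$ and all its seeds conditionally on $z$. ∎

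### A.4 Proof of Theorem 2

*The formula.* Let $\mathcal B$ be smooth with leak $\varepsilon$, and suppose $\int\theta_U(\varepsilon)\,d\rho=0$. Lemma 6, with the seeds from Lemma 2, bounds the distance between the two sides of (3) by $\int\theta_{U,k}(\varepsilon)\,d\rho$. This tends to zero. By (2), formula (3) holds for weakly coupled networks. If almost every unfolding is thin, it holds for all smooth networks.

*Uniqueness.* Let $\rho$ be any measure satisfying (a), and fix $1-1/\Delta<\varepsilon<1$. Modify $\mathcal T_k(N)$ by allowing a blank label and letting each node, with probability $\varepsilon$, output only blanks. This network is weakly coupled. By continuity and smooth approximation, $S$ determines the right side of (3) on it.

Let $\pi$ be a partition of $W_k$ into $r$ classes. The probability of seeing no blank and the pattern $\pi$ tends to $(1-\varepsilon)^r\rho(U|_{W_k}=\pi)$ as $N\to\infty$. These numbers determine $\rho$.

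*The converse.* A lumping maps each truncation for $\mathcal B$ to one for $\mathcal B'$, by induction in topological order. So mixtures of thin unfoldings are lumping invariant. They are robust by the continuity noted in A.2.

*Thinness.* It remains to show that robustness and rationality each force thinness. For $\varepsilon,\eta\in(0,1)$ and a positive distribution $q$ on $\{1,\dots,m\}$, define a smooth network $\mathcal B(q)$ with domains $\{0,\dots,m\}$ by these seeds:

- the constant $0$, with probability $\varepsilon$;
- the constant $i\ge1$, with probability $(1-\varepsilon)\eta q_i$;
- otherwise, the first non-zero parent value in a fixed order, or $0$ if there is none.

Merging or permuting non-zero values gives lumpings between these networks. For $m=1$, let $s_X$ be the probability under $S$ that $X$ is non-zero, and let $s(\varepsilon,\eta)$ be the probability that some node is non-zero.

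Regard the seeds of the first kind as marks. Given the marks, any fixed infinite unmarked walk almost surely contains a constant $1$. Then $\mathit{Out}_k(X)=\{1\}$ at its start for large $k$. Lemma 6 yields
$$s(\varepsilon,\eta)\ge\int\theta_U(\varepsilon)\,d\rho.\tag{7}$$

Suppose $S$ is robust. By symmetry, $X=1$ has probability $s_X/2$ in $\mathcal B(\frac12,\frac12)$. By lumping from three equally likely values, it has probability $s_X/3$ in $\mathcal B(\frac13,\frac23)$. As $\eta\to0$, both networks tend to the same network with positive leak. Interleaving them shows $s_X\to0$ for each $X$. So the integral in (7) vanishes for every $\varepsilon$.

Suppose instead that $S$ is rational. If $s$ is identically zero, (7) gives the same conclusion. Otherwise, write $s=\eta^ju(\varepsilon,\eta)/v(\varepsilon,\eta)$, with $j\in\mathbb Z$ and polynomials $u,v$ that do not vanish identically at $\eta=0$. For $\varepsilon>1-1/\Delta$, part (a) and continuity give $s\to0$ as $\eta\to0$, since at $\eta=0$ a zero boundary produces only zeros. Hence $j\ge1$. So $s\to0$ for all but finitely many $\varepsilon$.

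In both cases, the integral in (7) vanishes along a sequence $\varepsilon\to0$. Since $\theta_U$ is non-increasing in $\varepsilon$, almost every unfolding is thin. Together with the formula and the converse, this proves (b) and (c). ∎

### A.5 Consequences

**Proof of Proposition 1.** Given $U$ and $k$, keep the classes meeting $W_k$. Attach their missing parents to the roots of a fresh copy of $U_V$. This gives a thin unfolding that agrees with $U$ on $W_k$. Applied to a measure $\rho$, it gives lumping-invariant semantics $S_k$. Their pointwise limit along a free ultrafilter is lumping invariant. By the proof of Lemma 2, the limits of two unfoldings that agree on $W_k$ differ by at most $\theta_{U,k}(\varepsilon)$. So by (2), the limit semantics satisfies (3) with $\rho$ on weakly coupled networks.

If no node lies on two simple cycles, the number of walks of length $n$ is polynomially bounded. The union bound behind (2) then shows that every unfolding is thin. Otherwise, two cycles through one node generate a binary tree with boundedly subdivided edges inside the tree unfolding. For small $\varepsilon$, its unmarked part contains a supercritical branching process. So the tree unfolding is not thin, and any semantics it represents is not robust. ∎

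**Proof of Corollary 2.** The network $\mathcal B_e$ is weakly coupled, so (3) gives $X=Y$ the probability $\frac12(1+\alpha\,\rho(XY\sim Y))$. If $XY\sim Y$ held for all edges of a cycle, (U2) would give a violation of (U3). Hence these $\ell$ probabilities sum to at most $\ell-1$, and one of them is at most $1-1/\ell$. Thus $\Pi$ is not lumping invariant, and Theorem 1 gives the last claim. ∎

**Proof of Theorem 3.** The semantics $\mathit{MC}_C$ is lumping invariant by Lemma 2 and Theorem 2. It is CPT-consistent outside $C$, and (4) expresses the stationarity of $\gamma$.

Let $S$ have these properties. Both consistency conditions are polynomial equations in the tables and the distribution, so they pass to $\hat S(\mathcal T_k(N))$. CPT-consistency at $X\notin C$ gives $z(XY)=z(Y)$, and hence $XY\sim Y$ almost surely, for each parent $Y$. Condition (4) makes $z(X)$, for $X\in C$, uniform and independent of $z(w)$ for each walk $w$ of positive length starting in $C$. Hence $X\not\sim w$ almost surely.

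Let $Y\notin C$. Since no node is initial, following parents from $Y$ until $C$ is first reached gives a walk $c$ ending at some $X\in C$. By the above and (U2), $c\sim X$. If $Y\sim w$ for a walk $w$ starting in $C$, then $X\sim w\cdot c$, which was excluded.

So the values of the roots in $C$ do not depend on the seeds of the other roots. Those other roots have only roots as parents. By (3), for smooth weakly coupled $\mathcal B$,
$$S(\mathcal B)(x)=\gamma(x_C)\prod_{X\notin C}P_X(x_X\mid x_{\mathit{Pre}(X)})$$
for some distribution $\gamma$, and (4) says that $\gamma$ is stationary. Thus $S=\mathit{MC}_C$ on these networks. By uniqueness in Theorem 2(a), $\rho$ is concentrated on $U_C$. This unfolding is thin, so Theorem 2(b) extends the equality to all smooth networks. ∎
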